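\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tP{\widetilde{\mathbb{P}}}
\def\pw{\mathsf{p}}
\def\Tr{\mathrm{Tr}}
\allowdisplaybreaks

\title{Stability of Robust Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines when the outlier-robust Kalman filter is stable. The filter multiplies the precision of each observation by a weight that decreases with the prediction residual. It covers Huber filters, the one-step maximum correntropy filter, and the weighted likelihood filters of generalized Bayesian learning. We prove that its error is bounded in probability, for all detectable linear systems and all stationary ergodic disturbances of finite power, if and only if the underlying loss grows faster than logarithmically. A logarithmic loss has a critical disturbance power, which we find exactly for fully observed systems of spectral radius one. Under Gaussian noise, the Huber and Cauchy filters with a large scale $\sigma$ stay within $\mathcal{O}(\sigma^{-4})$ of the Bayes risk for all time. In contrast, at every scale the correntropy filter loses track of all observable explosive systems and of the standard unit-root models.
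\end{abstract}

{\bf Keywords and Phrases:} Online prediction, Robust Kalman filter, Maximum correntropy, Stochastic stability, Generalized Bayesian inference

{\bf Mathematics Subject Classification:} 68T05, 62M20, 62F35, 93E11, 93E15

\section{Introduction}

The Kalman filter is the basic algorithm for learning a quantity that changes over time. It is Bayes optimal in linear Gaussian models, and its cost per observation is constant. It is also linear in the data, so a single outlier can move it arbitrarily far. A widely used remedy is to give less weight to observations that disagree with the current prediction \cite{MM77,Izanloo,ChenMCKF,Kulikova,WoLF}.

We consider this remedy for the linear system
\begin{equation}\label{system}
x_{t+1}=Ax_t+w_t,\qquad y_t=Hx_t+v_t,\qquad t\ge0,
\end{equation}
with states $x_t\in\R^n$ and observations $y_t\in\R^m$. The learner must predict $x_t$ from $y_0,\dots,y_{t-1}$. It knows $A$ and $H$, and it uses a nominal covariance $Q\succ0$ for $w_t$. After whitening the observations, we take the nominal covariance of $v_t$ to be $I$. The actual disturbances need not have these covariances.

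The weights are given by a scale $\sigma>0$ and a nonincreasing window $W:[0,\infty)\to[0,1]$ with $W(0)=1$. The associated loss is $\mathcal L_\sigma(u)=\int_0^u sW(s/\sigma)\,ds$. Throughout, we suppose that the limit
\begin{equation}\label{defG}
G:=\lim_{u\to\infty}u^2W(u/\sigma)\in[0,\infty]
\end{equation}
exists, in which case $G=\lim_{u\to\infty}\mathcal L_\sigma(u)/\log u$. The usual windows fall into three groups.
\begin{itemize}
\item Huber, $W(s)=\min\{1,1/s\}$, and Fair, $W(s)=(1+s)^{-1}$. Here $G=\infty$.
\item Cauchy, $W(s)=(1+s^2)^{-1}$. Here $G=\sigma^2$.
\item Welsch or correntropy, $W(s)=e^{-s^2/2}$; Geman--McClure, $W(s)=(1+s^2)^{-2}$; Tukey, $W(s)=(1-s^2)_+^2$; and hard rejection, $W(s)=\mathbb I_{\{s\le1\}}$. Here $G=0$.
\end{itemize}

\begin{definition}\label{def:filter}
Given $\hat x_0\in\R^n$ and $P_0\succ0$, the robust Kalman filter is
\begin{equation}\label{filter}
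\begin{gathered}
r_t=y_t-H\hat x_t,\qquad \gamma_t=W(|r_t|/\sigma),\qquad P_t^+=(P_t^{-1}+\gamma_tH^\top H)^{-1},\\
\hat x_{t+1}=A\big(\hat x_t+\gamma_tP_t^+H^\top r_t\big),\qquad P_{t+1}=AP_t^+A^\top+Q .
\end{gathered}
\end{equation}
Its error is $e_t=x_t-\hat x_t$.
\end{definition}

The choice $W\equiv1$ gives the Kalman filter. The Welsch window gives the one-step maximum correntropy filter of \cite{Izanloo}, with the covariance update of \cite{Kulikova}. The Cauchy and hard rejection windows give the inverse multiquadric and thresholded filters of \cite{WoLF}, in their Mahalanobis form.

The Kalman filter is stable on every detectable system. For \eqref{filter} there are two competing effects. A large error makes correct observations look like outliers, so they are suppressed and the error can grow further. On the other hand, suppressing observations inflates $P_t$, which raises the gain. Classical stability theorems require bounds on the effective noise covariance $\gamma_t^{-1}I$ or on $P_t$, and here such bounds are part of what has to be proved. To our knowledge, it has remained open for which windows the filter is stable.

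We show that the answer is governed by the number $G$. The main tool is a pathwise Lyapunov inequality for the pair $(e_t,P_t)$. It compares the filter with a queue whose arrivals are the disturbance energies and whose service rate is proportional to $G$. An explicit resonant solution of the nonlinear recursion provides the converse. We then treat Gaussian noise, where the Huber and Cauchy filters are nearly optimal for all time and the correntropy filter fails although there are no outliers.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} collects the basic estimates, and Section \ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(A)$ for the spectral radius, and $|w|_*^2=w^\top Q^{-1}w$. The following standard condition is always in force.

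\begin{assumption}\label{ass:det}
The pair $(A,H)$ is detectable: $\rho(A-LH)<1$ for some matrix $L$.
\end{assumption}

For every $0<K<G$ there is a $B\ge1$ such that
\begin{equation}\label{BK}
\frac1{W(u/\sigma)}\le B+\frac{u^2}{K},\qquad\forall u\ge0.
\end{equation}
Indeed, choose $u_0>0$ with $u^2W(u/\sigma)\ge K$ on $[u_0,\infty)$ and put $B=1/W(u_0/\sigma)$. For the Huber and Cauchy windows, \eqref{BK} holds with $B=1$ and $K=\sigma^2$. Our first result involves no probability.

\begin{theorem}\label{thm:path}
There are constants $c_0>0$, depending only on $(A,H,Q)$, and $C_0\ge1$, depending also on $P_0$, with the following property. If \eqref{BK} holds, there is a function $U\ge0$ such that $U_t=U(e_t,P_t)$ satisfies $U_0=e_0^\top P_0^{-1}e_0$ and, for arbitrary disturbances and all $t\ge0$,
\begin{align}
U_{t+1}&\le U_t-\min\Big\{\frac{U_t}{C_0B},\,c_0K\Big\}+\gamma_t|v_t|^2+2|w_t|_*^2,\label{drift}\\
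|e_t|^2&\le C_0B\,U_t\exp(C_0U_t/K).\label{errU}
\end{align}
\end{theorem}

The measurement noise enters \eqref{drift} only through its weighted energy. This yields a bound, valid for all time, against infinitely many outliers of any size.

\begin{corollary}\label{cor:outliers}
Let $W$ be the Cauchy window. There are $c,C,\tau>0$, independent of $\sigma$, for which the following holds. Suppose that $e_0^\top P_0^{-1}e_0\le\sigma^2$ and that $|w_t|_*^2\le c\sigma^2$ for all $t$. Suppose also that $|v_t|^2\le c\sigma^2$ except at times that are at least $\tau$ apart, at which $v_t$ is arbitrary. Then $\sup_t|e_t|\le C\sigma$.
\end{corollary}

Now let $\{(w_t,v_t)\}$ be stationary and ergodic, and call $\pw=\E|w_0|_*^2+\E|v_0|^2$ its \emph{power}. This class allows contaminated, biased and correlated noise. We say that the filter is \emph{stable} under this disturbance if
$$\lim_{R\to\infty}\sup_t\P(|e_t|>R)=0$$
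for every $P_0\succ0$ and every random initial error $e_0$. The \emph{critical power} $\pw_c$ is the supremum of all $p\ge0$ such that the filter is stable under every stationary ergodic disturbance of power less than $p$.

\begin{theorem}\label{thm:power}
Let $G^*=\sup_{u\ge0}u^2W(u/\sigma)$.
\begin{enumerate}
\item[(a)] If $\rho(A)<1$, then $\pw_c=\infty$.
\item[(b)] For every detectable system, $\pw_c\ge c_0G/2$.
\item[(c)] If $A$ has an eigenvalue of modulus one, then $\pw_c\le G^*$.
\item[(d)] If $\rho(A)=1$ and $H$ is injective, then $\pw_c=G$.
\end{enumerate}
Consequently, the filter is stable for all detectable systems and all stationary ergodic disturbances of finite power if and only if $G=\infty$. The same criterion is necessary and sufficient on each single system with an eigenvalue of modulus one.
\end{theorem}

Thus the Huber and Fair filters are stable at every scale, even when $\rho(A)>1$. The Cauchy window is the borderline case. It has $G=G^*=\sigma^2$, so its critical power is of order $\sigma^2$ in case (c) and equals $\sigma^2$ in case (d). Convexity of the loss is not needed. For example, $W(s)=(1+s^2)^{-3/4}$ has $G=\infty$, although its influence function $sW(s)$ tends to zero.

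The disturbances that prove (c) are constant or sinusoidal. The next two theorems concern the model for which the Kalman filter is optimal.

\begin{assumption}\label{ass:gauss}
The vectors $x_0\sim N(\hat x_0,P_0)$, $w_t\sim N(0,Q)$ and $v_t\sim N(0,I)$, $t\ge0$, are independent.
\end{assumption}

\begin{theorem}\label{thm:gauss}
Let Assumption \ref{ass:gauss} hold, and let $\bar x_t=\E[x_t\mid y_0,\dots,y_{t-1}]$. There are constants $C_1,C_2$, depending only on $(A,H,Q,P_0)$, with the following properties.
\begin{enumerate}
\item[(a)] If $k\ge1$ and $G>C_1k$, then $\sup_t\E|e_t|^{2k}<\infty$.
\item[(b)] If $W(s)\ge(1+s^2)^{-1}$ for all $s$, and $\sigma^2\ge4C_1$, then
$$\sup_{t\ge0}\Big(\E|x_t-\hat x_t|^2-\E|x_t-\bar x_t|^2\Big)\le C_2\,\sigma^{-4}.$$
\end{enumerate}
\end{theorem}

To describe what happens for rapidly decreasing windows, fix $h>0$ with $W(h)>0$. We call a time $t\ge n$ \emph{locked} if
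$$|e_t|\le h\sigma\quad\text{and}\quad|r_s|\le h\sigma\ \text{ for }t-n\le s<t.$$
Let $N_T$ be the number of locked times up to $T$, where $T=\infty$ is allowed. When $\rho(A)=1$, we ask that some combination of the outputs have a single dominant frequency.

\begin{assumption}\label{ass:freq}
There are $z\in\mathbb C$ with $|z|=1$, an integer $\nu\ge0$, and nonzero vectors $f\in\mathbb C^m$ and $a\in\mathbb C^n$ such that
$$f^\top HA^j=z^j(j+1)^\nu a^\top+\varepsilon_j^\top,\qquad\sum_{j<t}|\varepsilon_j|=\mathcal O(t^\nu).$$
\end{assumption}

For $\rho(A)=1$, this holds in two common situations. If $H$ is injective, take $a=H^\top f$ to be an eigenvector of $A^\top$ with an eigenvalue $z$ of modulus one, and $\nu=0$. If $1$ is the only eigenvalue of modulus one, then $HA^j$ is a matrix polynomial in $j$ plus an exponentially small term. The polynomial is nonzero by detectability, and we let $f$ select a nonzero row of it. The second case includes the local level, constant velocity and constant acceleration models.

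\begin{theorem}\label{thm:loss}
Let Assumption \ref{ass:gauss} hold and let $(A,H)$ be observable.
\begin{enumerate}
\item[(a)] Suppose that $\rho(A)>1$ and $\sup_ss^4W(s)<\infty$. For every $\sigma>0$, the risk $\E|e_t|^2$ grows exponentially in $t$, and
$$\E N_\infty\le4e^{C\sigma^2}.$$
Conversely, if $\sigma\ge C$, then all times in $[n,T]$ are locked with probability at least $1-CTe^{-c\sigma^2}$. The constants $c,C>0$ do not depend on $\sigma$ or $T$.
\item[(b)] Suppose that $\rho(A)=1$, that Assumption \ref{ass:freq} holds, and that $W$ decays faster than every power. Then $\E N_T=\mathcal O(T^{3/4})$ for every $\sigma>0$.
\end{enumerate}
\end{theorem}

Part (a) applies to all four windows in our third group. With these windows, following an explosive system up to time $T$ requires a scale of order $\sqrt{\log T}$, and this order suffices. For the Welsch window $h$ is arbitrary, which gives the following criterion.

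\begin{corollary}\label{cor:mckf}
Let $W$ be the Welsch window and let $\sigma>0$. Let Assumption \ref{ass:gauss} hold, let $(A,H)$ be observable, and, if $\rho(A)=1$, let Assumption \ref{ass:freq} hold. Then $\{e_t\}$ is bounded in probability if and only if $\rho(A)<1$.
\end{corollary}

\section{Discussion on Related Work}\label{sec:related}

Robust versions of the Kalman update go back to Masreliez and Martin \cite{MM77}. Chen, Liu, Zhao and Pr\'incipe \cite{ChenMCKF} define the maximum correntropy Kalman filter through a fixed-point iteration at each time, and give a sufficient condition for that inner iteration to converge. Duran-Martin et al.\ \cite{WoLF} derive \eqref{filter} from generalized Bayesian inference, apply it to tracking and online learning, and prove that one observation has bounded influence on the posterior. Both guarantees concern a single time step. Bounded influence holds for every window listed in the introduction, so it does not separate the stable filters from the unstable ones. Theorem \ref{thm:power} does so, and Corollary \ref{cor:outliers} controls the accumulated effect of infinitely many outliers.

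The classical theory of stability over time works with uniformly detectable systems \cite{AM81}, or with assumed two-sided bounds on the covariance iterates \cite{Reif}. Saha and Bhaumik \cite{Saha} give a Lyapunov analysis, with sufficient conditions, for a related correntropy filter. Theorem \ref{thm:path} assumes nothing about the realized weights or about $P_t$, and our criterion is necessary as well as sufficient. For the Kalman filter with randomly missing observations, Sinopoli et al.\ \cite{Sinopoli} establish a critical arrival rate. There the missing observations are independent of the error, so the feedback studied here is absent. Other guarantees are known for different algorithms: Fang, Haile and Wang \cite{Fang} adapt a saturation level by an auxiliary recursion, and Chen, Koehler, Moitra and Yau \cite{CKMY} use sum-of-squares programming against adversarial corruptions.

Guo, Christmann and Shi \cite{GCS} analyze online kernel regression with windowed losses. We use two of their techniques: an a priori bound obtained by completing the square, which is valid whatever the weights are, and a comparison with the least squares recursion, whose remainder is small for large $\sigma$. Their a priori bound grows with the horizon, and their scale is polynomial in it. The restoring term in \eqref{drift} is what allows a scale independent of the horizon in Theorem \ref{thm:gauss}.

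Several other ingredients are standard. The energy identity \eqref{energy} and the gain comparison \eqref{compare} belong to least squares filtering theory \cite{HSK}. The queueing argument is due to Loynes \cite{Loynes}. The use of a square-summable Gaussian shift to move a boundary appears in the study of persistence probabilities \cite{AD}. Our contribution is to couple the dissipation in \eqref{energy} to the growth of $P_t$, and to construct matching counterexamples.

Theorem \ref{thm:power} settles the question for the class of finite-power disturbances. Under the narrower Assumption \ref{ass:gauss} our classification is not complete. In particular, we do not decide the Cauchy filter at small scales, or the Welsch filter when $\rho(A)=1$ and Assumption \ref{ass:freq} fails. All results concern the recursion \eqref{filter}, which reweights once per observation. We make no claim about iterated or componentwise variants.

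\section{Preliminaries: Energy Decomposition and Basic Estimates}\label{sec:prelim}

Let $e_t^+=e_t-\gamma_tP_t^+H^\top r_t$. Then $r_t=He_t+v_t$ and $e_{t+1}=Ae_t^++w_t$. We define the energies before and after the measurement update, and the dissipation, by
$$V_t=e_t^\top P_t^{-1}e_t,\qquad V_t^+=(e_t^+)^\top(P_t^+)^{-1}e_t^+,\qquad D_t=\gamma_t\,r_t^\top(I+\gamma_tHP_tH^\top)^{-1}r_t .$$
Clearly $0\le D_t\le\gamma_t|r_t|^2$. When $\gamma_t>0$, we also have
\begin{equation}\label{Dlower}
D_t\ge\frac{|r_t|^2}{\gamma_t^{-1}+\|H\|^2\|P_t\|}.
\end{equation}
Put $q=\lambda_{\min}(Q)/(1+\|A\|^2)$.

\begin{proposition}\label{prop:energy}
For all $t\ge0$ and $0<\eta<1$,
\begin{align}
V_t^+&=V_t+\gamma_t|v_t|^2-D_t,\label{energy}\\
V_{t+1}&\le\frac{V_t^+}{1+\eta q/\|P_t\|}+\frac{|w_t|_*^2}{1-\eta}.\label{predict}
\end{align}
\end{proposition}

\begin{proof}
We omit the index $t$. Expanding the square and using $v=r-He$,
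\begin{align*}
V^+&=V+\gamma|He|^2-2\gamma\langle He,r\rangle+\gamma^2r^\top HP^+H^\top r\\
&=V+\gamma|v|^2-\gamma r^\top(I-\gamma HP^+H^\top)r.
\end{align*}
By the Woodbury formula, $I-\gamma HP^+H^\top=(I+\gamma HPH^\top)^{-1}$. This proves \eqref{energy}.

Since $P^+\preceq P$, we have $AP^+A^\top\preceq(\|P\|/q)Q$. With $\theta=1+\eta q/\|P\|$, it follows that $P_{t+1}\succeq\theta AP^+A^\top+(1-\eta)Q$. For any $g\in\R^n$, two applications of the Cauchy--Schwarz inequality give
\begin{align*}
g^\top e_{t+1}&\le(g^\top AP^+A^\top g)^{1/2}(V^+)^{1/2}+(g^\top Qg)^{1/2}|w|_*\\
&\le(g^\top P_{t+1}g)^{1/2}\Big(\frac{V^+}{\theta}+\frac{|w|_*^2}{1-\eta}\Big)^{1/2}.
\end{align*}
Taking $g=P_{t+1}^{-1}e_{t+1}$ proves \eqref{predict}.
\end{proof}

When $\gamma_t>0$, write $S_t=\gamma_t^{-1}I+HP_tH^\top$ and $L_t=AP_tH^\top S_t^{-1}$. The Woodbury formula gives $P_t^+=P_t-P_tH^\top S_t^{-1}HP_t$ and $\hat x_{t+1}=A\hat x_t+L_tr_t$.

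\begin{lemma}\label{lem:riccati}
We always have
\begin{equation}\label{openloop}
P_{t+1}\preceq AP_tA^\top+Q.
\end{equation}
If $\gamma_t>0$, then for every matrix $L$,
\begin{equation}\label{compare}
P_{t+1}\preceq(A-LH)P_t(A-LH)^\top+Q+\gamma_t^{-1}LL^\top,
\end{equation}
with equality for $L=L_t$.
\end{lemma}

\begin{proof}
The first bound follows from $P_t^+\preceq P_t$. The right side of \eqref{compare} minus its left side equals $(L-L_t)S_t(L-L_t)^\top$.
\end{proof}

The last estimate converts a drift inequality into probabilistic bounds.

\begin{lemma}\label{lem:queue}
Let $U_t,\xi_t\ge0$ be random variables such that, for some constants $\kappa>0$ and $u\ge0$,
\begin{equation}\label{queue}
U_{t+1}\le\max\{U_t-\kappa,u\}+\xi_t,\qquad t\ge0.
\end{equation}
\begin{enumerate}
\item[(a)] If $\{\xi_t\}$ is stationary and ergodic with $\E\xi_0<\kappa$, then $\{U_t\}$ is bounded in probability.
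\item[(b)] If each $\xi_t$ is independent of $U_t$ and $\E e^{(\xi_t-\kappa)/8}\le\frac12$, then
$$\sup_t\E e^{U_t/8}\le e^{(u+\kappa)/8}\max\{2,\E e^{U_0/8}\}.$$
\end{enumerate}
Moreover, $U_{t+1}\le U_t-\min\{\alpha U_t,\kappa\}+\xi_t$ with $\alpha>0$ implies \eqref{queue} with $u=\kappa/\alpha$.
\end{lemma}

\begin{proof}
Let $Z_t=(U_t-u-\kappa)_+$. Then $\max\{U_t-\kappa,u\}=u+Z_t$, so $Z_{t+1}\le(Z_t+\xi_t-\kappa)_+$. By induction,
$$Z_t\le Z_0+\max_{0\le j\le t}\sum_{s=j}^{t-1}(\xi_s-\kappa).$$
In case (a), extend $\{\xi_t\}$ to negative times. The maximum is then stochastically dominated by $\sup_{j\ge0}\sum_{s=1}^j(\xi_{-s}-\kappa)$, which is almost surely finite by the ergodic theorem. In case (b), we have $\E e^{Z_{t+1}/8}\le1+\frac12\E e^{Z_t/8}$, and the claim follows by induction. For the final assertion, distinguish whether $\alpha U_t\ge\kappa$ or not.
\end{proof}

\section{Stability Analysis}\label{sec:proofs}

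\subsection{The Pathwise Bound}

The idea is that $P_t$ contracts unless the residual is large, while a large residual dissipates energy of order $K$. This dissipation pays for the growth of $\log\|P_t\|$.

\medskip\noindent{\bf Proof of Theorem \ref{thm:path}.}
Fix $L$ such that $F=A-LH$ has $\rho(F)<1$. Put
$$M=\sum_{j\ge0}(F^j)^\top F^j,\qquad\delta=\frac1{3\|M\|},\qquad b=\Tr\big(M(Q+LL^\top)\big),\qquad\Lambda=1+\|A^\top MA\|.$$
Then $M\succeq I$, $\delta\le\frac13$, $b\ge q$, and $F^\top MF=M-I\preceq(1-3\delta)M$. Let $p_t=\Tr(MP_t)\ge\|P_t\|$. Condition \eqref{BK} forces $\gamma_t>0$, and Lemma \ref{lem:riccati} gives
\begin{equation}\label{ptwo}
p_{t+1}\le(1-3\delta)p_t+b\gamma_t^{-1},\qquad p_{t+1}\le(\Lambda-1)p_t+b.
\end{equation}
Define
$$\bar p=\max\{b/\delta,p_0\},\qquad\pi_t=\max\{p_t,B\bar p\},\qquad\ell_t=\log\frac{\pi_t}{B\bar p}\ge0.$$
Note that $\ell_0=0$ and $B\le\delta\pi_t/b$. We distinguish two cases.

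If $|r_t|^2/K\le\delta\pi_t/b$, then \eqref{BK} gives $b\gamma_t^{-1}\le2\delta\pi_t$. The first bound in \eqref{ptwo} yields $p_{t+1}\le(1-\delta)\pi_t$, and hence $\ell_{t+1}\le(\ell_t-\delta)_+$.

If $|r_t|^2/K>\delta\pi_t/b$, then $\gamma_t^{-1}\le2|r_t|^2/K$ and $\|P_t\|\le b|r_t|^2/(\delta K)$. By \eqref{Dlower},
$$D_t\ge dK,\qquad d:=(2+\|H\|^2b/\delta)^{-1}.$$
The second bound in \eqref{ptwo} yields $\pi_{t+1}\le\Lambda\pi_t$, that is, $\ell_{t+1}\le\ell_t+\log\Lambda$.

Put $\mu=d/(2\delta+2\log\Lambda)$. In both cases,
\begin{equation}\label{pay}
\mu K\ell_{t+1}-\tfrac12D_t\le\mu K(\ell_t-\delta)_+.
\end{equation}
Next we apply Proposition \ref{prop:energy} with $\eta=\frac12$. The factor multiplying $V_t^+$ in \eqref{predict} is at most $1-\alpha_t$, where $\alpha_t=q/(2\pi_t+q)$. Since $\pi_t\ge q$, we have $q/(3\pi_t)\le\alpha_t\le\frac13$. Therefore
$$V_{t+1}\le\Big(1-\frac q{3\pi_t}\Big)V_t-\tfrac12D_t+\gamma_t|v_t|^2+2|w_t|_*^2.$$
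Set $U_t=V_t+\mu K\ell_t$. Adding \eqref{pay}, we obtain
$$U_{t+1}\le U_t-\Big(\frac q{3\pi_t}V_t+\mu K\min\{\ell_t,\delta\}\Big)+\gamma_t|v_t|^2+2|w_t|_*^2.$$
If $\ell_t\ge\delta$, the expression in parentheses is at least $\mu\delta K$. If $\ell_t<\delta$, then $\pi_t\le2B\bar p$, and it is at least $qU_t/(6B\bar p)$. Finally,
$$|e_t|^2\le\pi_tV_t\le B\bar p\,U_t\exp\big(U_t/(\mu K)\big).$$
The theorem follows with $c_0=\mu\delta$ and $C_0=\max\{6\bar p/q,\bar p,1/\mu\}$. \qed

\begin{remark}
The same proof applies to bounded time-varying matrices $(A_t,H_t)$, provided there are bounded gains for which the products of the closed-loop matrices $F_t$ decay exponentially, uniformly in the starting time. One replaces $M$ by the bounded solution of $M_t=I+F_t^\top M_{t+1}F_t$ and takes the worst case over $t$ in $\delta$, $b$ and $\Lambda$. With $A_t=I$ and feature vectors $H_t$, this covers robust online regression with a drifting parameter and persistently exciting features.
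\end{remark}

\noindent{\bf Proof of Corollary \ref{cor:outliers}.}
Use Theorem \ref{thm:path} with $B=1$ and $K=\sigma^2$. Put $\beta=\min\{1/C_0,c_0\}\le1$ and $c=\beta/6$. At a non-exceptional time, \eqref{drift} gives
$$U_{t+1}\le U_t-\beta\min\{U_t,\sigma^2\}+\tfrac12\beta\sigma^2\le\max\{U_t-\tfrac12\beta\sigma^2,\sigma^2\}.$$
Consider an exceptional time with $U_t\le\sigma^2$. Then $|e_t|^2\le C_0e^{C_0}\sigma^2$ by \eqref{errU}, and
$$\gamma_t|v_t|^2\le2\gamma_t|r_t|^2+2|He_t|^2\le2\sigma^2+2|He_t|^2.$$
Hence $U_{t+1}\le(1+J)\sigma^2$ with $J=3+2\|H\|^2C_0e^{C_0}$. If $\tau=1+\lceil2J/\beta\rceil$, then $U$ is again at most $\sigma^2$ by the next exceptional time. By induction $U_t\le(1+J)\sigma^2$ for all $t$, and \eqref{errU} gives the result. \qed

\subsection{The Critical Power}

\noindent{\bf Proof of Theorem \ref{thm:power}.}
Let $\xi_t=|v_t|^2+2|w_t|_*^2$, so that $\E\xi_0\le2\pw$.

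\emph{Part (a).} By \eqref{openloop}, $\|P_t\|$ is bounded by a constant. Proposition \ref{prop:energy} then gives $V_{t+1}\le(1-\alpha)V_t+\xi_t$ for some $\alpha>0$. Apply Lemma \ref{lem:queue}(a) to $V_t$ with any $\kappa>2\pw$, and use $|e_t|^2\le\|P_t\|V_t$.

\emph{Part (b).} If $\pw<c_0G/2$, choose $K<G$ with $2\pw<c_0K$, and choose $B$ as in \eqref{BK}. By \eqref{drift} and Lemma \ref{lem:queue}(a), $U_t$ is bounded in probability. By \eqref{errU}, so is $e_t$.

\emph{Part (c).} Let $A^\top\psi=z\psi$ with $|z|=1$ and $\psi\ne0$, where $\psi$ is real if $z=\pm1$. Let $\zeta$ have the Haar distribution on the closed subgroup of the unit circle generated by $z$. Define
$$\lambda_t=\mathrm{Re}(\zeta z^{-t}\psi),\qquad w_t=Q\lambda_{t+1},\qquad v_t=0,\qquad e_0=P_0\lambda_0.$$
This disturbance is stationary and ergodic, and $A^\top\lambda_{t+1}=\lambda_t$. Moreover,
$$|w_t|_*^2=\tfrac12\psi^*Q\psi+\tfrac12\mathrm{Re}\big(\zeta^2z^{-2t-2}\psi^\top Q\psi\big).$$
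This is a positive constant if $z=\pm1$. Otherwise its second term has bounded partial sums. In both cases $\pw>0$, and
\begin{equation}\label{partial}
\sum_{s<t}|w_s|_*^2\ge t\pw-C_\psi,\qquad t\ge0,
\end{equation}
for a deterministic constant $C_\psi$. By scaling $\psi$ we can give $\pw$ any positive value.

We claim that $e_t=P_t\lambda_t$ for all $t$, whatever the weights are. Suppose that this holds at time $t$. Since $r_t=He_t$,
$$e_t^+=(I-\gamma_tP_t^+H^\top H)e_t=P_t^+P_t^{-1}e_t=P_t^+\lambda_t.$$
Hence $e_{t+1}=AP_t^+A^\top\lambda_{t+1}+Q\lambda_{t+1}=P_{t+1}\lambda_{t+1}$, which proves the claim. It also follows that $V_{t+1}=\lambda_{t+1}^\top P_{t+1}\lambda_{t+1}=V_t^++|w_t|_*^2$. By \eqref{energy} and \eqref{partial},
\begin{equation}\label{resonance}
|\psi||e_t|\ge\lambda_t^\top e_t=V_t\ge V_0-C_\psi+t\pw-\sum_{s<t}\gamma_s|r_s|^2.
\end{equation}
Each term of the last sum is at most $G^*$. If $\pw>G^*$, the error therefore grows at least linearly.

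\emph{Part (d), upper bound.} Let $0<\beta_-\le\beta_+$ be the extreme eigenvalues of $H^\top H$. Suppose that $G<G'<\pw$, and use the disturbance from part (c). Choose $u_0$ with $u^2W(u/\sigma)\le G'$ for $u\ge u_0$. Since $\E\lambda_0^\top Q\lambda_0=\pw>0$, we can take $P_0$ to be so large a multiple of $I$ that
$$V_0=\lambda_0^\top P_0\lambda_0\ge C_\psi+u_0|\psi|\beta_-^{-1/2}$$
with positive probability. On this event, if $|r_s|\ge u_0$ for all $s<t$, then \eqref{resonance} gives
$$|r_t|\ge\beta_-^{1/2}|e_t|\ge u_0+t(\pw-G')\beta_-^{1/2}/|\psi|.$$
By induction this holds for all $t$. So the filter is unstable, and $\pw_c\le G$.

\emph{Part (d), lower bound.} Let $\pw<K<G$, and choose $B$ as in \eqref{BK}. To avoid losing a constant factor, we replace $\ell_t$ by a log-determinant. Put $\mu=2(\beta_++1)/\beta_-$, and fix $\eta\in(0,1)$ so small that
$$\xi_t':=|v_t|^2+\frac{|w_t|_*^2}{1-\eta}+2n\eta\mu K$$
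has mean less than $K$. Since $\rho(A)=1$, we may define $\Sigma^{-1}$ to be a small positive multiple of $\sum_{j\ge0}(1+\eta)^{-j}(A^j)^\top A^j$, so that
$$A^\top\Sigma^{-1}A\preceq(1+\eta)\Sigma^{-1},\qquad Q\preceq\eta\Sigma.$$
For $P\succeq0$, let
$$\varphi(P)=\log\frac{\det(\Sigma+P)}{\det\Sigma}=\log\det(I+P^{1/2}\Sigma^{-1}P^{1/2})\ge0.$$
The two properties of $\Sigma$ give $\varphi(APA^\top)\le\varphi(P)+n\eta$ and $\varphi(P+Q)\le\varphi(P)+n\eta$, respectively. Thus
\begin{equation}\label{phistep}
\varphi(P_{t+1})\le\varphi(P_t^+)+2n\eta.
\end{equation}
Set $U_t'=V_t+\mu K\varphi(P_t)$, $p=\|P_t\|$ and $p_*=\max\{B,\|\Sigma\|\}$.

Suppose first that $p\ge p_*$. For a unit eigenvector $g$ of $P_t$ with eigenvalue $p$,
$$g^\top(P_t-P_t^+)g=p^2(Hg)^\top S_t^{-1}Hg\ge\frac{\beta_-p^2}{\gamma_t^{-1}+\beta_+p},\qquad g^\top(\Sigma+P_t)g\le2p.$$
Hence the eigenvalues of $(\Sigma+P_t)^{-1}(\Sigma+P_t^+)$ lie in $(0,1]$, and the smallest is at most $1-\frac{\beta_-p}{2(\gamma_t^{-1}+\beta_+p)}$. It follows that
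$$\varphi(P_t)-\varphi(P_t^+)\ge\frac{\beta_-p}{2(\gamma_t^{-1}+\beta_+p)}.$$
By \eqref{BK}, $|r_t|^2\ge K(\gamma_t^{-1}-B)$. Together with \eqref{Dlower} and $p\ge B$, this yields
$$D_t+\mu K\big(\varphi(P_t)-\varphi(P_t^+)\big)\ge K\,\frac{\gamma_t^{-1}-B+(\beta_++1)p}{\gamma_t^{-1}+\beta_+p}\ge K.$$
Proposition \ref{prop:energy} and \eqref{phistep} now give $U_{t+1}'\le U_t'-K+\xi_t'$.

Suppose next that $p<p_*$. The same two results give $U_{t+1}'\le U_t'-\alpha V_t+\xi_t'$ with $\alpha=\eta q/(p_*+\eta q)$. Here either $\alpha V_t\ge K$, or $U_t'\le u:=K/\alpha+\mu K\varphi(p_*I)$.

In all cases $U_{t+1}'\le\max\{U_t'-K,u\}+\xi_t'$. By Lemma \ref{lem:queue}(a), $U_t'$ is bounded in probability. So is $e_t$, because $|e_t|^2\le\|\Sigma\|e^{\varphi(P_t)}V_t$. This proves $\pw_c\ge G$.

The final assertions of the theorem follow from (b) and (c), since $G^*<\infty$ exactly when $G<\infty$. \qed

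\subsection{Risk Bounds under Gaussian Noise}

From now on, $c$ and $C$ denote positive constants that may change from line to line.

\medskip\noindent{\bf Proof of Theorem \ref{thm:gauss}.}
The variable $\xi_t=|v_t|^2+2|w_t|_*^2$ is independent of $U_t$, and $\kappa_0:=8\log(2\E e^{\xi_0/8})$ is finite. Also, $U_0$ has the $\chi_n^2$ distribution. Suppose that \eqref{BK} holds with $c_0K\ge\kappa_0$. Then \eqref{drift} and Lemma \ref{lem:queue}(b), with $\kappa=\kappa_0$ and $u=C_0B\kappa_0$, give
\begin{equation}\label{expmoment}
\sup_t\E e^{U_t/8}\le C(B),
\end{equation}
where $C(B)$ depends only on $B$ and $(A,H,Q,P_0)$. Let $C_1=\max\{\kappa_0/c_0,16C_0\}$. If $K\ge C_1k$, then \eqref{errU} yields $|e_t|^{2k}\le(C_0B)^kU_t^ke^{U_t/16}$. Together with \eqref{expmoment}, this proves (a).

For (b), take $B=1$, $K=\sigma^2$ and $k=4$. The preceding argument shows that
\begin{equation}\label{eighth}
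\sup_t\E|r_t|^8\le C,
\end{equation}
uniformly in $W$ and $\sigma$. We use bars for the quantities of the Kalman filter, whose predictor is $\bar x_t$, and put $\bar F_t=A-\bar L_tH$. The deterministic matrices $\bar P_t$ are bounded by \eqref{compare}, and $\bar P_t\succeq Q$ for $t\ge1$. Hence $\bar L_t$ and $\bar F_t$ are bounded. The equality case of \eqref{compare} gives $\bar F_t\bar P_t\bar F_t^\top\preceq\bar P_{t+1}-Q\preceq\vartheta^2\bar P_{t+1}$ for some $\vartheta\in(0,1)$. Therefore
\begin{equation}\label{expstable}
\|\bar F_{t-1}\cdots\bar F_s\|\le C\vartheta^{t-s},\qquad s\le t.
\end{equation}

Let $\Delta_t=P_t-\bar P_t$ and $\epsilon_t=\gamma_t^{-1}-1$, so that $0\le\epsilon_t\le|r_t|^2/\sigma^2$. The covariance update is increasing in $P_t$ and decreasing in $\gamma_t$, so $\Delta_t\succeq0$. Taking $L=\bar L_t$ in \eqref{compare}, we find
$$\Delta_{t+1}\preceq\bar F_t\Delta_t\bar F_t^\top+\epsilon_t\bar L_t\bar L_t^\top,\qquad\Delta_0=0.$$
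By \eqref{eighth}, \eqref{expstable} and Minkowski's inequality, both $\epsilon_t$ and $\|\Delta_t\|$ have $L^4$ norm at most $C\sigma^{-2}$. Since $S_t=\bar S_t+H\Delta_tH^\top+\epsilon_tI$,
$$(L_t-\bar L_t)S_t=\bar F_t\Delta_tH^\top-\epsilon_t\bar L_t.$$
As $S_t\succeq I$, H\"older's inequality shows that $(L_t-\bar L_t)r_t$ has $L^2$ norm at most $C\sigma^{-2}$. Finally,
$$\hat x_{t+1}-\bar x_{t+1}=\bar F_t(\hat x_t-\bar x_t)+(L_t-\bar L_t)r_t,\qquad\hat x_0=\bar x_0,$$
so \eqref{expstable} gives $\E|\hat x_t-\bar x_t|^2\le C\sigma^{-4}$. The left side equals the excess risk in (b), because $\hat x_t$ is a function of $y_0,\dots,y_{t-1}$. \qed

\subsection{Loss of Track}

In this subsection $(A,H)$ is observable, so there is an $L$ with $(A-LH)^n=0$. At a locked time the preceding $n$ weights are at least $W(h)$. Iterating \eqref{compare} over these $n$ steps gives $\|P_t\|\le\Pi$, where $\Pi$ does not depend on $\sigma$ or $t$. We enlarge $\Pi$ so that it also bounds the given initial covariance.

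Under Assumption \ref{ass:gauss}, the pair $(e_t,P_t)$ is a Markov chain. Let $\chi_T$ be the infimum of
$$\P\big(|r_t|>h\sigma\text{ for all }0\le t<T\big)$$
over deterministic starting states with $|e_0|\le h\sigma$ and $\|P_0\|\le\Pi$. Given that $t\le T$ is locked, it is the last locked time up to $T$ with probability at least $\chi_T$. There is at most one such last time, so
\begin{equation}\label{lastvisit}
\E N_T\le1/\chi_T.
\end{equation}
We bound $\chi_T$ from below by changing the law of the noise. Write $u_j=\gamma_jAP_j^+H^\top r_j$ for the correction at time $j$. Then $e_{j+1}=Ae_j+w_j-u_j$, and for $s\le t$,
\begin{gather}
r_t=HA^{t-s}e_s+\sum_{j=s}^{t-1}HA^{t-1-j}(w_j-u_j)+v_t,\label{unroll}\\
|u_j|\le\|A\|\|H\|\|P_j\|\,|r_j|\,W(|r_j|/\sigma).\label{correction}
\end{gather}

\begin{proposition}\label{prop:explosive}
Under the hypotheses of Theorem \ref{thm:loss}(a), let $\rho=\rho(A)$ and $b_t=2h\sigma\rho^{0.78t}$. There is a $C$, independent of $\sigma$, such that for every $e_0$ and every $P_0$ with $\|P_0\|\le\Pi$,
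$$\P(|r_t|\ge b_t\text{ for all }t\ge0)\ge\tfrac14e^{-C\sigma^2}.$$
\end{proposition}

\begin{proof}
No constant in this proof depends on $\sigma$. We have $\|A^j\|\le C\rho^{1.01j}$, and thus $\|P_j\|\le C\rho^{2.02j}$ by \eqref{openloop}. Observability, applied to a dominant eigenvector, gives $\|HA^j\|\ge c\rho^j$.

If $|r_j|\ge b_j$, then \eqref{correction} and $W(s)\le Cs^{-4}$ give $|u_j|\le C\sigma\rho^{-0.32j}$. For $t\ge1$ put $s=\lfloor t/5\rfloor$. If $|r_j|\ge b_j$ for all $j<t$, it follows that
\begin{equation}\label{smallcorr}
\Big|\sum_{j=s}^{t-1}HA^{t-1-j}u_j\Big|\le C\sigma\rho^{1.01t-1.33s}\le C\sigma\rho^{0.744t}.
\end{equation}

Let $t_0\ge1$ and $R>0$ be constants to be chosen. Under a new law $\tP$, let the disturbances be independent, with
$$w_j\sim N\big(0,(1+\sigma^2\rho^{-0.02j})Q\big),\qquad v_j\sim N\big(0,(1+\sigma^2R^2\mathbb I_{\{j<t_0\}})I\big).$$
We use the following elementary fact: a Gaussian vector with standard deviation $\varsigma$ in some direction lies in a given ball of radius $b$ with probability at most $b/\varsigma$. Consider
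$$r_t^\circ=HA^{t-s}e_s+\sum_{j=s}^{t-1}HA^{t-1-j}w_j+v_t.$$
The summand $HA^{t-1-s}w_s$ is independent of all the others. In some direction its standard deviation is at least $c\sigma\rho^{t-1.01s}\ge c\sigma\rho^{0.798t}$. Hence
$$\tP(|r_t^\circ|<2b_t)\le C\rho^{-0.018t},$$
with $C$ independent of $t_0$ and $R$. Choose $t_0$ so that these bounds sum to at most $\frac14$ over $t\ge t_0$, and so that the right side of \eqref{smallcorr} is at most $b_t$ for $t\ge t_0$. For $t<t_0$, the independence of $v_t$ and $e_t$ gives $\tP(|r_t|<b_t)\le b_t/(\sigma R)$. Choose $R$ so that these bounds also sum to at most $\frac14$.

With $\tP$-probability at least $\frac12$, none of these exceptional events occurs. In that case \eqref{unroll}, \eqref{smallcorr} and induction give $|r_t|\ge b_t$ for all $t$. Thus the event $\mathcal E$ in the statement has $\tP(\mathcal E)\ge\frac12$.

Multiplying the covariance of a $d$-dimensional centered Gaussian by $1+\theta$ costs a relative entropy of $\frac d2(\theta-\log(1+\theta))\le\frac{d\theta}2$. Therefore
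$$\mathrm{KL}(\tP\,\|\,\P)\le\frac{\sigma^2}2\Big(mt_0R^2+n\sum_{j\ge0}\rho^{-0.02j}\Big)=C\sigma^2.$$
By the data processing inequality, $\mathrm{KL}(\tP\,\|\,\P)\ge\tP(\mathcal E)\log(1/\P(\mathcal E))-\log2$. This proves the proposition.
\end{proof}

\begin{proposition}\label{prop:unit}
Under the hypotheses of Theorem \ref{thm:loss}(b), $\chi_T\ge cT^{-3/4}$ for all $T\ge1$, where $c>0$ may depend on $\sigma$.
\end{proposition}

\begin{proof}
All constants below are uniform in $T$ and in the starting states allowed in $\chi_T$. Multiplying $f$ by a complex number, we may assume that $|f|=1$ and $\mathrm{Re}\,a\ne0$. Put $a_j=\mathrm{Re}(z^{-j}a)$. Then
\begin{equation}\label{pairs}
\inf_j\big(|a_j|^2+|a_{j+1}|^2\big)>0.
\end{equation}
This is clear for $z=\pm1$. For other $z$, it holds because the real-linear map $g\mapsto(\mathrm{Re}\,g,\mathrm{Re}(z^{-1}g))$ is injective on $\mathbb C^n$.

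Apply $\mathrm{Re}(z^{1-t}f^\top\,\cdot\,)$ to \eqref{unroll} with $s=0$. Assumption \ref{ass:freq} implies $|f^\top HA^j|\le C(j+1)^\nu$, and it gives, for $t\ge1$,
\begin{equation}\label{rlower}
|r_t|\ge\sum_{j<t}(t-j)^\nu a_j^\top w_j-Ct^\nu\Big(|e_0|+\max_{j<t}|w_j|+\sum_{j<t}|u_j|\Big)-|v_t|.
\end{equation}
Let $t_0\ge4$ and $R\ge1$ be constants to be chosen, and fix a unit vector $g\in\R^m$. Under a new law $\tP$, let
$$w_j=\tilde w_j+R(j+1)^{-3/4}a_j,\qquad v_j=\tilde v_j+R^2g\,\mathbb I_{\{j<t_0\}},$$
where $(\tilde w_j,\tilde v_j)$ have the distribution of Assumption \ref{ass:gauss}. Put $X_i=\sum_{j<i}a_j^\top\tilde w_j$ and
$$\mathcal E_1=\{|\tilde w_j|,|\tilde v_j|\le(j+1)^{1/4}\text{ for all }j\},\qquad\mathcal E_2=\{X_i>-1\text{ for all }i\le T\}.$$
The event $\mathcal E_1$ has positive probability. Conditionally on it, the increments of $X$ are independent and symmetric, with uniformly bounded fourth moments. Stop $X$ when it first reaches $(-\infty,-1]$. Optional stopping and H\"older's inequality give
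$$1\le\widetilde\E\big[(1+X_T)\mathbb I_{\mathcal E_2}\mid\mathcal E_1\big]\le C\sqrt T\;\tP(\mathcal E_2\mid\mathcal E_1)^{3/4}.$$
Hence $\tP(\mathcal E_1\cap\mathcal E_2)\ge cT^{-2/3}$.

We now work on $\mathcal E_1\cap\mathcal E_2$. Fix $t<T$ and suppose that $\sum_{j<t}|u_j|\le1$. The weights $(t-j)^\nu$ are positive and nonincreasing in $j$, so summation by parts gives $\sum_{j<t}(t-j)^\nu a_j^\top\tilde w_j\ge-t^\nu$. For $t\ge4$, keeping the terms with $j<t/2$ and using \eqref{pairs}, we get
$$\sum_{j<t}(t-j)^\nu(j+1)^{-3/4}|a_j|^2\ge c't^{\nu+1/4}.$$
Thus, if $t\ge t_0$, \eqref{rlower} yields
$$|r_t|\ge c'Rt^{\nu+1/4}-C't^\nu(t^{1/4}+R),$$
where $c',C'>0$ do not depend on $R$ or $t_0$. Fix $t_0$ with $C't_0^{-1/4}\le c'/4$. If instead $t<t_0$, then \eqref{unroll} directly gives $|r_t|\ge R^2-C''R$, with $C''$ independent of $R$. So for all sufficiently large $R$, in both cases,
\begin{equation}\label{barrier}
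|r_t|\ge\tfrac14c'R\,(t+1)^{1/4}>h\sigma.
\end{equation}
On the other hand, $\|P_j\|\le C(j+1)^{2n}$ by \eqref{openloop}, and $W$ decays faster than every power. By \eqref{correction}, we can therefore fix $R$, independently of $t$ and $T$, so large that \eqref{barrier} at all times $j\le t$ implies $\sum_{j\le t}|u_j|\le1$. By induction, \eqref{barrier} holds for all $t<T$.

Hence the event $\mathcal E=\{|r_t|>h\sigma\text{ for all }t<T\}$ has $\tP(\mathcal E)\ge cT^{-2/3}$. The shifts that define $\tP$ are square summable, so $d\tP/d\P$ is lognormal and has finite moments of all orders. H\"older's inequality gives $\tP(\mathcal E)\le C\,\P(\mathcal E)^{8/9}$, and therefore $\P(\mathcal E)\ge cT^{-3/4}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:loss}.}
The bounds on $\E N_\infty$ and $\E N_T$ follow from \eqref{lastvisit} and Propositions \ref{prop:explosive} and \ref{prop:unit}. In case (a), Proposition \ref{prop:explosive} also applies at time zero, conditionally on $e_0$. It gives
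$$\|H\|^2\,\E|e_t|^2+m\ge\E|r_t|^2\ge\tfrac14e^{-C\sigma^2}b_t^2,$$
so the risk grows exponentially.

For the converse in (a), run a second filter on the same data, with the window $\max\{W,W(h)\}$. The two filters agree as long as all past residuals are at most $h\sigma$. The second window satisfies \eqref{BK} with $B=1/W(h)$ and $K=\sigma^2$, so \eqref{expmoment} holds for it once $c_0\sigma^2\ge\kappa_0$. By \eqref{errU}, there is an $\epsilon>0$, independent of $\sigma$, such that for the second filter
$$U_t\le\epsilon\sigma^2\ \text{ and }\ |v_t|\le h\sigma/2\quad\Longrightarrow\quad|e_t|\le h\sigma\ \text{ and }\ |r_t|\le h\sigma.$$
By \eqref{expmoment} and the Gaussian tail bound, the hypothesis of this implication fails with probability at most $Ce^{-c\sigma^2}$. A union bound over $t\le T$ completes the proof. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor:mckf}.}
If $\rho(A)<1$, apply Theorem \ref{thm:power}(a). Conversely, suppose that $\{e_t\}$ is bounded in probability. Then so is $\{r_t\}$. For large $h$, every time $t\ge n$ is therefore locked with probability at least $\frac12$, and $\E N_T\ge(T-n)/2$. Since $W(h)>0$ for every $h$, Theorem \ref{thm:loss} excludes $\rho(A)\ge1$. \qed

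\end{document}
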